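\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ES}{\mathbb{E}_{\mathcal{S}}}
\newcommand{\PS}{P_{\mathcal{S}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Loss of Correlation in Single-letter Coding: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani and Pradhan bounded the probability that two distributed encoders, drawn from a single-letter random coding scheme, agree on an output bit. We give a short, self-contained proof which replaces their dependency spectrum analysis by repeated use of the Cauchy--Schwarz inequality. It applies to finite-alphabet memoryless sources with maximal correlation $\rho<1$, and only one of the two encoders has to be single-letter. The original bound, for binary sources which differ with probability $\epsilon>0$, has $1-2\epsilon$ in place of $\rho$. We recover it whenever $\rho\le 1-2\epsilon$, and show that it is false for every other pair of non-constant binary sources.
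\end{abstract}

\section{Introduction}

Since Shannon \cite{Shannon}, the standard way to build a code has been to draw a long codebook at random from a single-letter distribution. For one transmitter nothing is lost by doing so. In a network, however, separate terminals may need their codewords to agree, and a long random code tends to treat two similar inputs as unrelated. Identical sources can be mapped to identical codewords, while nearly identical sources may be mapped to very different ones.

The fragility of agreement was first studied by G\'acs and K\"orner \cite{GK} and by Witsenhausen \cite{Wit}. Wagner, Kelly and Altu\u{g} \cite{WKA} used it to show that the Berger--Tung scheme is sub-optimal. Shirani and Pradhan \cite{SP} then isolated a general class of single-letter random coding schemes (SLCS). Their main result \cite[Theorem 3]{SP} is a lower bound on the probability that two such encoders disagree on an output bit. The proof decomposes each output bit into orthogonal components indexed by subsets of the input, and invokes a correlation inequality for these components from \cite{SPcor}. It estimates the low-order components through second moments, and truncates the high-order ones. The longer paper \cite{SPnet} is built on the same decomposition, and also treats non-binary inputs.

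We prove the bound without any decomposition. The idea is to send the source sequence from the first terminal to the second and back, through the two conditional distributions of the source. If the second terminal can predict the random part of an output bit, then this part stays correlated with itself after one round trip. By Cauchy--Schwarz, it also does so after $2,4,8,\ldots$ round trips. But a fixed number of round trips makes the sequence so close to a fresh sample that the code treats it independently. The argument consists of two short lemmas and Appendices A and B. It needs maximal correlation $\rho<1$ and two of the three SLCS conditions, for one encoder only. The exceptional set of codes is exponentially unlikely.

The statement in \cite{SP} needs one correction. It has the constant $1-2\epsilon$, with $\epsilon=P(X\ne Y)>0$, where ours has $\rho$. For non-constant binary sources we show that the form in \cite{SP} holds exactly when $\rho\le1-2\epsilon$. This includes sources linked by a binary symmetric channel with $\epsilon\le\frac12$. Thus we prove every true case of the theorem, and a corrected bound for the remaining cases with $\rho<1$.

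The ingredients are familiar. A second moment over pairs of inputs already appears in \cite[Claim 1]{SP}. The passage from covariance to disagreement, and the use of maximal correlation in this problem, are due to Witsenhausen \cite{Wit}. The round-trip operator is classical \cite{Renyi,GK}, and Lemma \ref{lem:CS} is a standard moment inequality. That noise sensitivity at one noise level implies it at all levels goes back to Benjamini, Kalai and Schramm \cite{BKS}. Our contribution is to use this principle in place of the spectral analysis.

Section \ref{sec:not} fixes notation, and Section \ref{sec:trip} contains the two lemmas. Section \ref{sec:main} states the bound. Section \ref{sec:ex} compares the two constants on binary sources, and Section \ref{sec:conc} concludes.

\section{Notation}\label{sec:not}

The pairs $(X_i,Y_i)$, $i\in[1,n]$, are independent copies of a pair $(X,Y)$ on finite alphabets $\mathcal{X},\mathcal{Y}$. Letters of probability zero are discarded. We write $\mu$ for the distribution of $X^n$, and $p\triangleq\min_a P_X(a)$. For functions of $X^n$ or of $Y^n$, $\langle h,h'\rangle\triangleq\Ex(hh')$ and $\|h\|^2\triangleq\langle h,h\rangle$.

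Codes are drawn independently of the sources. The symbols $\PS$ and $\ES$ refer to the choice of code. The symbols $P$, $\Ex$, $\Var$ and $\Cov$ refer to the sources, with the code held fixed. For Boolean functions $E(X^n)$ and $F(Y^n)$, let
\begin{align*}
\bP&\triangleq\Var(E), & \bP_1&\triangleq\Var\big(\Ex(E|X_1)\big),\\
\bQ&\triangleq\Var(F), & \bQ_1&\triangleq\Var\big(\Ex(F|Y_1)\big).
\end{align*}
The quantities $\bP_1,\bQ_1$ are the $\bP_{\mathbf{i}_1},\bQ_{\mathbf{i}_1}$ of \cite{SP}.

The maximal correlation $\rho$ is the least non-negative number such that, for all real functions $u,v$,
\begin{equation}\label{eq:rho}
|\Cov(u(X),v(Y))|\le\rho\sqrt{\Var u(X)\,\Var v(Y)}.
\end{equation}
Every function of a bit is affine. So for non-constant binary sources, $\rho$ is the absolute value of the usual correlation coefficient, and $\rho<1$ exactly when $0<P(X\ne Y)<1$.

\section{Correlation and the Round-trip Channel}\label{sec:trip}

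For $h:\mathcal{X}^n\to\mathbb{R}$, let $Th\triangleq\Ex(h(X^n)|Y^n)$. This is the best estimate of $h$ at the second terminal, and $\|Th\|\le\|h\|$. The adjoint $T^*$ is conditional expectation given $X^n$.

\begin{Definition}
The round-trip operator is $A\triangleq T^*T$. It is self-adjoint, and its kernel $A(z^n|x^n)=\prod_iW(z_i|x_i)$ is the memoryless channel with
\[
W(b|a)\triangleq\sum_yP_{Y|X}(y|a)P_{X|Y}(b|y).
\]
\end{Definition}

The first lemma says that what can be estimated survives many round trips.

\begin{Lemma}\label{lem:CS}
If $\|h\|\le1$ and $k$ is a power of two, then $\|Th\|^{2k}\le\langle h,A^kh\rangle$.
\end{Lemma}
\begin{IEEEproof}
For $k=1$ there is equality. To pass from $k$ to $2k$, square both sides and use Cauchy--Schwarz:
\[
\langle h,A^kh\rangle^2\le\|A^kh\|^2=\langle h,A^{2k}h\rangle.
\]
\end{IEEEproof}

The second says that many round trips forget the input.

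\begin{Lemma}\label{lem:mix}
For all $k\ge1$ and all $x^n,z^n$,
\[
A^k(z^n|x^n)\le(1+\rho^{2k}/p)^n\,\mu(z^n).
\]
\end{Lemma}
\begin{IEEEproof}
Both sides are products over the letters, so take $n=1$. If $u$ has mean zero, so does $Tu$, and \eqref{eq:rho} with $v=Tu$ gives $\|Tu\|\le\rho\|u\|$. The same holds for $T^*$. Put $u_a\triangleq\mathbf{1}_{\{a\}}-P_X(a)$, so that $\|u_a\|^2\le P_X(a)$. Then
\begin{align*}
P_X(a)\big(W^k(b|a)-P_X(b)\big)&=\langle u_a,A^ku_b\rangle\\
&\le\rho^{2k}\sqrt{P_X(a)P_X(b)}.
\end{align*}
Divide by $P_X(a)P_X(b)$, and use $\sqrt{P_X(a)P_X(b)}\ge p$.
\end{IEEEproof}

\section{Correlation Preservation in Single-letter Schemes}\label{sec:main}

A coding scheme specifies, for each $n$, a joint distribution $\PS$ for its encoders. Let $\underline{E}=(E_1,\ldots,E_n):\mathcal{X}^n\to\{0,1\}^n$ be one of them. Its ensemble averages are
\[
\bar e_i(x^n)\triangleq\ES E_i(x^n),\qquad g_i(a)\triangleq\Ex(\bar e_i(X^n)|X_i=a).
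\]

\begin{Definition}[{\cite[Definition 4]{SP}}]\label{def:SLCS}
The scheme is an SLCS if each of its encoders satisfies the following, for all large $n$.

1) There is a constant $\alpha>0$ such that every $x^n$ has a set $B(x^n)$ with $\mu(B(x^n))\le2^{-n\alpha}$, and $\underline{E}(x^n)$ is independent of $\underline{E}(z^n)$ for each $z^n\notin B(x^n)$.

2) There is a sequence $\eta_n\to0$ such that $|\bar e_i(x^n)-g_i(x_i)|\le\eta_n$ for all $i$ and $x^n$.

3) For each permutation $\pi$ of the coordinates, $\pi^{-1}\circ\underline{E}\circ\pi$ has the same distribution as $\underline{E}$.
\end{Definition}

\begin{Remark}
The exponent $\alpha$ (called $\delta_X$ in \cite{SP}) does not depend on $n$ or $x^n$, which is how the proof in \cite{SP} uses it. Condition 2) is in the form given in Example 1 of that paper. Our bounds do not use condition 3).
\end{Remark}

Write $E\triangleq E_1$, $\bar e\triangleq\bar e_1$, and $g(x^n)\triangleq g_1(x_1)$. Any other coordinate is treated in the same way. When $\rho<1$, fix a power of two $k$, independent of $n$, such that
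\begin{equation}\label{eq:k}
1+\rho^{2k}/p\le2^{\alpha/2}.
\end{equation}
Our first theorem shows that, seen from the second terminal, $E$ is essentially the single-letter function $g$.

\begin{Theorem}\label{th:est}
Let $\rho<1$, and let $\underline{E}$ satisfy 1) and 2). For all $t>0$ and all large $n$,
\[
\PS\big(\|T(E-g)\|>\eta_n+t\big)\le t^{-2k}\,2^{-n\alpha/2}.
\]
\end{Theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The main result follows from this by conditioning on $Y_1$.

\begin{Theorem}\label{th:main}
Let $\rho<1$, let $\underline{E}$ satisfy 1) and 2), and let $t>0$. For all large $n$, with $\PS$-probability at least $1-t^{-2k}2^{-n\alpha/2}$, every function $F:\mathcal{Y}^n\to\{0,1\}$ satisfies
\[
P(E\ne F)\ge2\sqrt{\bP\bQ}-2\rho\sqrt{\bP_1\bQ_1}-\eta_n-t.
\]
\end{Theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The bound holds for all $F$ at once. So the second encoder may depend on the first in any way, and may be equal to it. In particular we obtain \cite[Theorem 3]{SP}.

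\begin{Corollary}\label{cor:SP}
Let $X,Y$ be binary, with $\epsilon\triangleq P(X\ne Y)>0$ and $\rho\le1-2\epsilon$. Let $\underline{E},\underline{F}$ be drawn from an SLCS, and $F\triangleq F_1$. For every $\delta>0$, with $\PS$-probability tending to one,
\begin{equation}\label{eq:SP}
P(E\ne F)>2\sqrt{\bP\bQ}-2(1-2\epsilon)\sqrt{\bP_1\bQ_1}-\delta.
\end{equation}
\end{Corollary}
\begin{IEEEproof}
Here $\rho<1$. Apply Theorem \ref{th:main} with $t=\delta/2$, and $n$ so large that $\eta_n<\delta/2$.
\end{IEEEproof}

If $X$ or $Y$ is constant, then $\bP\bQ=\bP_1\bQ_1=0$ and \eqref{eq:SP} is trivial for every $\epsilon$. The next section shows that in all other cases the hypothesis $\rho\le1-2\epsilon$ is necessary.

\begin{Remark}
The intermediate result \cite[Theorem 2]{SP} on the dependency spectrum is not needed above, but it also follows from Theorem \ref{th:est}. Recall the standard orthogonal decomposition $h=\sum_{S\subseteq[1,n]}h_S$, for which $\Ex(h_S|(X_j)_{j\in J})$ equals $h_S$ if $S\subseteq J$ and $0$ otherwise \cite[Section 8.3]{OD}. Let $Y$ be $X$ erased with probability $\frac12$. Then $\|Th\|^2=\sum_S2^{-|S|}\|h_S\|^2$, and the case $n=1$ gives $\rho\le2^{-1/2}$. Since $g$ depends only on $X_1$, for each fixed $m$,
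\[
\sum_{|S|\le m,\ S\not\subseteq\{1\}}\|E_S\|^2\le2^m\|T(E-g)\|^2,
\]
where $E_S$ denotes the component of $E$. The right side tends to zero in $\PS$-probability.
\end{Remark}

\section{Binary Source Examples}\label{sec:ex}

We now compare $\rho$ with $1-2\epsilon$ for non-constant binary sources. Either one can be the larger.

\begin{Example}
Let $Y=X\oplus N$, where $N$ is independent of $X$ and Bernoulli with parameter $\epsilon\in(0,\frac12]$. Then $\Cov(X,Y)=(1-2\epsilon)\Var X$. Also $\Var Y\ge\Var X$, because $Y$ is no more biased than $X$. Hence $\rho\le1-2\epsilon$, and Corollary \ref{cor:SP} applies.
\end{Example}

\begin{Example}\label{ex:Z}
Let $(X,Y)$ equal $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $\frac12$, $\epsilon$, $\frac12-\epsilon$, where $0<\epsilon<\frac12$. Then $\Cov(X,Y)=(1-2\epsilon)/4$, $\Var X=1/4$ and $\Var Y=(1-4\epsilon^2)/4$. Hence
\[
\rho=\frac{1-2\epsilon}{\sqrt{1-4\epsilon^2}}>1-2\epsilon.
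\]
\end{Example}

The following proposition shows that the constant $\rho$ cannot be lowered for any such pair. It plays no part in the proof of Theorem \ref{th:main}.

\begin{Proposition}\label{prop:sharp}
For all non-constant binary $X,Y$ there are $\tau>0$ and an SLCS such that, in $\PS$-probability,
\[
\bP,\bQ\to\tfrac14,\quad\bP_1,\bQ_1\to\tau^2,\quad P(E\ne F)\to\tfrac12-2\rho\tau^2.
\]
Thus, if $\rho>1-2\epsilon$ and $0<\delta<2\tau^2(\rho-1+2\epsilon)$, the probability of \eqref{eq:SP} tends to zero.
\end{Proposition}
\begin{IEEEproof}
Take $u(X),v(Y)$ with mean zero, variance one and $\Ex(u(X)v(Y))=\rho$. Choose $\tau>0$ with $\tau|u|,\tau|v|\le\frac12$. Draw all the bits $E_i(x^n)$ and $F_i(y^n)$ independently, with means $\frac12+\tau u(x_i)$ and $\frac12+\tau v(y_i)$ respectively. Let $\lambda<1$ be the largest value taken by $P_X$ or $P_Y$. Condition 1) holds with $B(x^n)=\{x^n\}$ and $2^{-\alpha}=\lambda$. Condition 2) holds with $\eta_n=0$, and 3) holds by symmetry.

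Under $\PS$, the quantity $\Ex(E|X_1=a)$ is a weighted average of independent bits. It has mean $\frac12+\tau u(a)$ and variance at most $\lambda^{n-1}$. Chebyshev's inequality gives $\bP\to\frac14$ and $\bP_1\to\tau^2$, and likewise for $F$. Next,
\[
P(E\ne F)=\sum_{x^n,y^n}P(x^n,y^n)\,\mathbf{1}\{E(x^n)\ne F(y^n)\}
\]
has mean $\frac12-2\rho\tau^2$. Two of its terms are independent unless they share $x^n$ or $y^n$, so its variance is at most $2\lambda^n$. This gives the last limit. The final claim follows by substituting the limits in \eqref{eq:SP}.
\end{IEEEproof}

In particular, \eqref{eq:SP} fails for the sources of Example \ref{ex:Z}, however small $\epsilon$ is. Theorem \ref{th:main} still applies to them, since $\rho<1$.

\section{Conclusion}\label{sec:conc}

For finite-alphabet memoryless sources with $\rho<1$, we derived the correlation bound for single-letter schemes from Cauchy--Schwarz and the mixing of a single-letter channel. For non-constant binary sources the constant $\rho$ is the best possible, and this determines exactly when the original form of the bound holds. We did not revisit the interference channel application in \cite{SP}.

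\appendix

\subsection{Proof of Theorem \ref{th:est}}
\begin{IEEEproof}
Let $R\triangleq E-\bar e$, so that $|R|\le1$ and $\ES R(x^n)=0$ for each $x^n$. By condition 1), $\ES(R(x^n)R(z^n))=0$ whenever $z^n\notin B(x^n)$. Therefore
\begin{align*}
\ES\|TR\|^{2k}
&\stackrel{(a)}{\le}\sum_{x^n,z^n}\mu(x^n)A^k(z^n|x^n)\,\ES\big(R(x^n)R(z^n)\big)\\
&\le\sum_{x^n}\mu(x^n)\sum_{z^n\in B(x^n)}A^k(z^n|x^n)\\
&\stackrel{(b)}{\le}2^{n\alpha/2}\max_{x^n}\mu(B(x^n))\le2^{-n\alpha/2},
\end{align*}
where (a) is Lemma \ref{lem:CS}, and (b) is Lemma \ref{lem:mix} with \eqref{eq:k}. By Markov's inequality, $\PS(\|TR\|>t)\le t^{-2k}2^{-n\alpha/2}$. Finally, condition 2) gives
\[
\|T(E-g)\|\le\|\bar e-g\|+\|TR\|\le\eta_n+\|TR\|.
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{IEEEproof}
Fix $E$ with $\|T(E-g)\|\le\eta_n+t$. By Theorem \ref{th:est}, this event has the stated probability. Given any $F$, write $F=v(Y_1)+F'$ with $v(Y_1)\triangleq\Ex(F|Y_1)$. Then $\Ex(F'|Y_1)=0$ and $\|F'\|^2\le\bQ\le\frac14$.

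Since $X^n-X_1-Y_1$ is a Markov chain, \eqref{eq:rho} gives
\[
\Cov(E,v(Y_1))=\Cov\big(\Ex(E|X_1),v(Y_1)\big)\le\rho\sqrt{\bP_1\bQ_1}.
\]
Since $X_1-Y_1-Y^n$ is a Markov chain and $g$ depends only on $X_1$, we have $\Ex(gF')=0$. Hence
\[
\Cov(E,F')=\langle T(E-g),F'\rangle\le\tfrac12(\eta_n+t).
\]
Let $q\triangleq\Ex(E)$ and $r\triangleq\Ex(F)$, so that $\bP\bQ=q(1-q)r(1-r)$. The two bounds above and the inequality of arithmetic and geometric means yield
\begin{align*}
P(E\ne F)&=q(1-r)+r(1-q)-2\Cov(E,F)\\
&\ge2\sqrt{\bP\bQ}-2\rho\sqrt{\bP_1\bQ_1}-\eta_n-t.
\end{align*}
\end{IEEEproof}

\end{document}
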